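# The price of uncertain outcomes: minimax simple regret for Matérn objectives under a sampling variance floor

Claude

*Autonomous unpublished manuscript*

## Abstract

In stochastic sampling Bayesian optimization (SSBO), an experimenter selects a distribution and receives a random design from it. Existing guarantees concern the average quality of the selected distributions, while experiments are scored by the best design produced. Here, we determine the minimax regret of the best of $T$ designs. We take a periodic $d$-dimensional domain, objectives in a Matérn ball of smoothness $\nu>2$, Gaussian observation noise, and Gaussian sampling distributions with covariance at least $\sigma^2I$.

An oracle that knows the objective has worst-case regret of order $\sigma^2T^{-2/d}$. For $\nu\ne7/2$ and large $T$, a learner can match this up to a factor independent of $\sigma$ if and only if $\nu>7/2$ or $d>4\nu/(\nu-2)$. Otherwise the optimal regret has order $\sigma^\alpha T^{-2/d}$, with an explicit $\alpha<2$. The bounds match for every budget and every $\sigma\le1$ when $\nu>7/2$, and also when $\nu<7/2$ and $d\le4\nu/(\nu-2)$. The main tool is a sharp inequality limiting the number and curvature of the maxima of a Sobolev function.

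## 1 Introduction

Many design problems offer only statistical control over what is built. A mutagenesis protocol, for instance, fixes a distribution of variants and leaves the individual variants to chance. Tonner et al. (2019) formalized this situation as stochastic sampling Bayesian optimization. They proposed an upper confidence bound search and analyzed its regret relative to the best available sampling distribution.

However, the stated purpose of the search is to find the optimal design, and their experiments report the quality of the best design sampled so far. Their analysis does not control this quantity. Even the best distribution of width $\sigma$ can fall short of the optimum by order $\sigma^2$ on average, so further progress must come from fortunate draws. Tonner et al. themselves attribute part of the observed improvement to chance. It is therefore natural to ask how well any method can combine learning with chance, and how much is gained by a more precise sampling process.

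In this paper, we answer these questions for Gaussian sampling distributions and periodic Matérn objectives with $\nu>2$. Two gaps remain: a logarithmic factor at $\nu=7/2$, and a range of intermediate budgets in high dimension. For the widely used smoothness $\nu=5/2$ and large $T$, the minimax regret has order

$$
\sigma^{2-1/d}\,T^{-2/d}\quad(d\le20),\qquad\qquad \sigma^{2}\,T^{-2/d}\quad(d\ge21).
$$

Up to dimension 20, the learner thus needs order $\sigma^{-1/2}$ times as many samples as an oracle that knows the objective. From dimension 21, a constant multiple suffices. The hardest objectives have a narrow ridge carrying many peaks of nearly equal height. We prove a geometric inequality showing that no other arrangement of peaks is worse, and use it to construct an optimal two-stage procedure.

## 2 Background

**Matérn objectives** Let $D=\mathbb R^d/\mathbb Z^d$, and identify functions on $D$ with periodic functions on $\mathbb R^d$. For $f$ with Fourier coefficients $f_\omega$, put

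$$
\|f\|^2=\sum_{\omega\in\mathbb Z^d}(1+|\omega|^2)^{s}|f_\omega|^2,\qquad s=\nu+d/2 .
$$

This is equivalent to the reproducing kernel norm of the periodized Matérn-$\nu$ kernel. Let $\mathcal F$ be the set of real $f$ with $\|f\|\le1$. We assume $\nu>2$ throughout, so Hessians are bounded on $\mathcal F$. The symbols $\lesssim,\gtrsim,\asymp$ hide constants depending only on $\nu$ and $d$.

**Simple regret** With exact inputs and noisy outputs, the point recommended by any algorithm has worst-case regret at least of order $T^{-\nu/(2\nu+d)}$ (Scarlett et al., 2017). Without noise the optimal order is $T^{-\nu/d}$, both for the recommended point and for the best query (Bull, 2011; Wang et al., 2026). Under noise these two criteria differ (Kim et al., 2026). Astete-Morales et al. (2016) showed on the noisy sphere function that the best visited point can converge faster than the recommended one, and that random search gives it the rate $T^{-2/d}$. None of these works restricts the precision of the inputs.

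**Optimization with random inputs** Azimi et al. (2016) and Yang et al. (2019) design experiments whose outcomes are random within chosen constraints. Oliveira et al. (2019), Tonner et al. (2019) and Eldowa et al. (2024) bound regret in the mean value of the selected distribution. Extreme bandits (Carpentier and Valko, 2014) score the best draw, but from finitely many unrelated sources. We are not aware of earlier minimax rates for the best sampled design under a variance floor.

**Techniques** We use nonnegativity to control second derivatives, in the tradition of Glaeser (1963) and Fefferman and Phong (1978). Our sampler for $\nu>4$ adapts the nearest-point construction that Dudley (1974) and Bronshtein and Ivanov (1975) used to approximate convex bodies. The lower bounds use hidden bumps (Bull, 2011; Scarlett et al., 2017) and the second moment method (Ingster and Suslina, 2003).

## 3 Reaching the optimum via stochastic samples

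Fix $0<\sigma\le1$. At iteration $t$ the learner selects $\theta_t=(\mu_t,\Sigma_t)$ with $\Sigma_t\succeq\sigma^2I$, using past data and possibly randomization. It receives a design $x_t$ from $\pi(\theta_t)$, the normal distribution $N(\mu_t,\Sigma_t)$ wrapped on $D$. It observes $x_t$ and $Y_t=f(x_t)+\epsilon_t$, where the $\epsilon_t$ are independent $N(0,1)$. The largest available density is $\pi^*\asymp\sigma^{-d}$.

As in the experiments of Tonner et al., the simple regret is

$$
S_T=\max f-\max_{t\le T}f(x_t).
$$

The learner is not required to say which sample is best. We compare the minimax regret with the regret of an oracle that knows $f$ but has the same sampling constraint:

$$
\mathcal R(T,\sigma)=\inf_{\rm alg}\sup_{f\in\mathcal F}\mathbb E S_T,\qquad
\mathcal R^\circ(T,\sigma)=\sup_{f\in\mathcal F}\inf_{\rm alg}\mathbb E S_T .
$$

### 3.1 Bounding simple regret

Define the ridge exponent

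$$
g=\max_{k\in\{0,\dots,d\}}\frac{k(8-2\nu-k)}4=
\begin{cases}
0,&\nu\ge7/2,\\
3-\nu,&\nu\le5/2\text{ and }d\ge2,\\
(7-2\nu)/4,&\text{otherwise},
\end{cases}
$$

and put $\alpha=2-2g/d$ and $d_\nu=4\nu/(\nu-2)$. Let $\Psi(\sigma)=\sigma^\alpha$ for $\nu\ne7/2$, and $\Psi(\sigma)=\sigma^2\log^{1/d}(e/\sigma)$ for $\nu=7/2$. Finally, let

$$
L=\log(2+T\sigma^{2\nu+d}),\qquad h=(L/T)^{1/(2\nu+d)},\qquad \lambda=h^{\nu-2}.
$$

Here $\lambda$ is the curvature of a bump just small enough to escape detection. It remains present as $\sigma\to0$. Our subject is the dependence on $\sigma$.

**Theorem 3.1.** *Let $\nu>2$, $d\ge1$, $T\ge2$ and $0<\sigma\le1$. Then:*

*(a) $\mathcal R^\circ\asymp\sigma^2T^{-2/d}$.*

*(b) $(\lambda+\sigma^2)\,T^{-2/d}\lesssim\mathcal R\lesssim(\lambda+\Psi(\sigma))\,T^{-2/d}$.*

*(c) If $d\le d_\nu$, then $\mathcal R\gtrsim(\lambda+\sigma^\alpha)\,T^{-2/d}$.*

*(d) $\mathcal R\lesssim\sigma^2T^{-2/d}+(\log T/T)^{\nu/(2\nu+d)}$.*

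In particular, if $\nu>7/2$, or if $\nu<7/2$ and $d\le d_\nu$, then uniformly in $T$ and $\sigma$,

$$
\mathcal R(T,\sigma)\asymp T^{-2/d}\left[\sigma^{\alpha}+\Big(\frac{\log(2+T\sigma^{2\nu+d})}{T}\Big)^{\frac{\nu-2}{2\nu+d}}\right].
$$

For a fixed sampling family, $\lambda\to0$ as $T$ grows. Also, $\nu/(2\nu+d)>2/d$ exactly when $d>d_\nu$. This gives the large-budget rate in every dimension.

**Corollary 3.2.** *Let $\nu>2$, $\nu\neq7/2$. For all $T\ge T_0(\sigma,\nu,d)$,*

$$
\mathcal R(T,\sigma)\asymp
\begin{cases}\sigma^\alpha T^{-2/d},&d\le d_\nu,\\ \sigma^2T^{-2/d},&d>d_\nu.\end{cases}
$$

In terms of the constant $\pi^*$, the oracle performs like uniform random search with $T\pi^*$ samples. When $d\le d_\nu$, the best learner performs like uniform random search with $T(\pi^*)^{1-g/d}$ samples.

### 3.2 Counting competing peaks

Consider a peak with Hessian $-H$. Landing within $\varepsilon$ of its top takes about $\sigma^d\varepsilon^{-d/2}\sqrt{\det H}$ samples. A learner that cannot rank several peaks must pay this cost at each. The next result bounds the total. We write $|H|=(H^2)^{1/2}$ inside determinants and quadratic forms.

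**Theorem 3.3.** *Let $\nu>2$, $f\in\mathcal F$, $0<\tau\le1$ and $A\ge\Psi(\tau)$. Let the points of $\mathcal Y\subset D$ be at mutual distance at least $\tau$, and suppose that*

$$
f(y+v)\le f(y)+A(\tau^2+|v|^2)\qquad\text{for all }y\in\mathcal Y,\ v\in\mathbb R^d. \tag{1}
$$

*Then*

$$
\sum_{y\in\mathcal Y}\tau^d\det\big(I+|\nabla^2f(y)|/A\big)^{1/2}\lesssim1. \tag{2}
$$

*In particular, if $\nu\ne7/2$ and $\mathcal Y$ consists of global maximizers, then $\sum_{y\in\mathcal Y}\det(-\nabla^2f(y))^{1/2}\lesssim\tau^{-g}$. The exponent $g$ cannot be lowered.*

The extremal functions have a lattice of peaks along a ridge of dimension $k$, where $k$ attains the maximum defining $g$. The changes at $\nu=7/2$ and $\nu=5/2$ are the transitions from a single peak to a line of peaks, and from a line to a plane.

### 3.3 Optimizing in two stages

Put $\tau=\max(\sigma,h)$. Let $\Lambda=\lambda+\Psi(\tau)$ if $\nu\le4$, and $\Lambda=\lambda+\sigma^2$ if $\nu>4$. For a periodic $C^2$ function $\phi$, define

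$$
K_\phi(y)=1+\sup_{v\in\mathbb R^d}\frac{\phi(y+v)-\phi(y)}{\Lambda(\tau^2+|v|^2)},\qquad
W_\phi(y)=\frac{\det(I+|\nabla^2\phi(y)|/\Lambda)^{1/2}}{K_\phi(y)^{d}} .
$$

The weight $W$ plays the role of an acquisition function. Its denominator discounts implausible maximizers, and its numerator gives more samples to sharper peaks.

> **Algorithm 1: Two-stage stochastic sampling**
>
> 1. For $n=\lfloor T/2\rfloor$ iterations, use a uniformly random mean and covariance $\sigma^2I$, so that $x_t$ is uniform on $D$. With $b=h$, form
> $$\hat f(x)=\frac1n\sum_{t\le n}Y_t\sum_{|\omega|\le1/b}e^{2\pi i\,\omega\cdot(x-x_t)}. \tag{3}$$
> 2. Draw each remaining $\theta_t$ independently, as follows.
>    - If $\nu\le4$, divide $D$ into cubes of side $1/\lceil1/\tau\rceil$. Select a cube $Q$ with probability proportional to $\sup_QW_{\hat f}$. Use its center as the mean, with covariance $\tau^2I$.
>    - If $\nu>4$, select $A=2^j\Lambda$ with probability $2^{-j-1}$, $j\ge0$, and select $z$ uniformly in $[0,1)^d$. Use a maximizer over $\mathbb R^d$ of $\hat f(x)-A|x-z|^2$ as the mean, with covariance $AI$.

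Algorithm 1 attains the upper bound in Theorem 3.1(b). It uses isotropic distributions and one round of feedback. The lower bounds allow arbitrary covariances above the floor and feedback after every sample. All proofs are in the appendix.

## 4 Conclusion

Limited control over designs has two costs. The first is paid even by an oracle. The second comes from spreading samples over peaks that cannot be ranked. At large budgets it is polynomial in $1/\sigma$ precisely when $\nu<7/2$ and $d\le d_\nu$.

At $\nu=7/2$ our bounds differ by at most a factor $\log^{1/d}(e/\sigma)$. For $\nu<7/2$ and $d>d_\nu$, which forces $d\ge10$, we have not determined the rate at intermediate budgets. Our results assume known smoothness and a periodic domain, and they do not cover discrete sequence spaces.

## A Appendix

### A.1 Precursors

Write $F=\max f-f\ge0$, and let $x^*$ be a maximizer of $f$. By Cauchy–Schwarz on the Fourier series, derivatives of order less than $\nu$ are uniformly bounded on $\mathcal F$. The definition of $g$ gives $\alpha\ge\nu-2$ when $\nu\le4$. We write $\|\cdot\|_p$ for moment norms, and constants in moment bounds may depend on $p$.

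We use three elementary facts. First, if $|v|\le\sigma$ and $\Sigma\succeq\sigma^2I$, then $(x+v)^\top\Sigma^{-1}(x+v)\ge\frac12x^\top\Sigma^{-1}x-1$. Hence the sampling densities satisfy

$$
\pi(x+v\mid\mu,\Sigma)\lesssim\pi(x\mid\mu,2\Sigma). \tag{4}
$$

Second, on a cube $Q$ of side $b$, the fundamental theorem of calculus in each coordinate gives

$$
\sup_Q|\phi|\le\sum_{\beta\in\{0,1\}^d}b^{|\beta|-d}\int_Q|\partial^\beta\phi| . \tag{5}
$$

Third, define remainders $\mathsf R_v\phi$ and $\mathsf R'_v\phi$ at a point $y$ by

$$
v^\top\nabla^2\phi(y)v=\phi(y+v)+\phi(y-v)-2\phi(y)+\mathsf R_v\phi, \tag{6}
$$

$$
v^\top\nabla^2\phi(y)v=8\phi(y)-20\phi(y+\tfrac v2)+16\phi(y+v)-4\phi(y+\tfrac{3v}2)+\mathsf R'_v\phi. \tag{7}
$$

Both remainders vanish on polynomials of degree at most three. By Taylor's theorem, for $|v|\le t$,

$$
|\mathsf R_v\phi|+|\mathsf R'_v\phi|\lesssim\min_{j\in\{2,4\}}t^j\sup_{B(y,2t)}|\nabla^j\phi| . \tag{8}
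$$

**Lemma 1.** *Let $\log2\le\ell\le T$ and $b=(\ell/T)^{1/(2\nu+d)}$. Let $u=\hat f-f$, with $\hat f$ as in (3). For every ball $B$ of radius $R$, every $j\le2$ and every $p\ge1$,*

$$
\Big\|\sup_B|\nabla^ju|\Big\|_p\lesssim b^{\nu-j}\Big(1+\frac{\log(2+R/b)}{\ell}\Big).
$$

*Proof.* The bias is at most a constant times $\sum_{|\omega|>1/b}|\omega|^j|f_\omega|\lesssim b^{\nu-j}$.

Let $\xi=\hat f-\mathbb E\hat f$. The $\beta$-th derivative of the kernel in (3) has supremum $\lesssim b^{-d-|\beta|}$ and squared integral $\lesssim b^{-d-2|\beta|}$. For integers $q\ge2$, each differentiated summand therefore has $q$-th absolute moment at most $q!\,C^qb^{-q|\beta|-d(q-1)}$. Bernstein's inequality gives, uniformly in $q\ge1$, $x$ and $|\beta|\le d+2$,

$$
\|\partial^\beta\xi(x)\|_q\lesssim b^{-|\beta|}\Big(\sqrt{\tfrac q{nb^d}}+\tfrac q{nb^d}\Big)\lesssim b^{\nu-|\beta|}(1+q/\ell).
$$

By (5) and Minkowski's inequality, for $|\beta|\le2$ the same bound holds for the supremum over a cube of side $b$. Cover $B$ by $M\lesssim(2+R/b)^d$ such cubes. Taking their maximum costs a factor $M^{1/q}$, and we choose $q=p+\log M$. ∎

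In Algorithm 1 we have $\ell=L$, $b=h$ and $\log(2+\tau/h)\lesssim L$. Define the local noise level

$$
N(y)=1+\sup_{x\in\mathbb R^d}\max_{j\le2}\frac{|\nabla^ju(x)|}{h^{\nu-j}(1+|x-y|/\tau)} .
$$

Applying Lemma 1 to the balls $B(y,2^i\tau)$ gives $\|N(y)\|_p\lesssim\sum_{i\ge0}2^{-i}(1+i)\lesssim1$ for each fixed $y$. Also $N(y')\asymp N(y)$ when $|y-y'|\lesssim\tau$. Since $h\le\tau$, we have for all $v$

$$
|\nabla^2u(y)|\le N(y)\lambda,\qquad |u(y+v)-u(y)|\lesssim N(y)\lambda(\tau^2+|v|^2), \tag{9}
$$

$$
|u(y+v)-u(y)-\nabla u(y)\cdot v|\lesssim N(y)\lambda|v|^2 . \tag{10}
$$

For (10), use the Hessian bound when $|v|\le\tau$, and bound the three terms separately otherwise.

**Lemma 2.** *Put $r_0=T^{-1/(\nu+d)}$. Let $\Xi\ge1$ depend on the first stage and satisfy $\|\Xi\|_p\lesssim1$ for all $p$. Suppose that, given the first stage, a second-stage draw $x$ satisfies*

$$
\Pr\big(F(x)\le\Xi\Lambda r^2\big)\ge r^d/\Xi\qquad(0<r\le r_0). \tag{11}
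$$

*Then $\mathbb ES_T\lesssim\Lambda T^{-2/d}$.*

*Proof.* Conditionally, $\Pr(S_T>\Xi\Lambda r^2)\le\exp(-Tr^d/(2\Xi))$ for $r\le r_0$. Integrating and using $F\lesssim1$, the conditional mean of $S_T$ is at most a constant times

$$
\Xi^{1+2/d}\Lambda T^{-2/d}+\big(\Xi\,T^{-\nu/(\nu+d)}\big)^p
$$

for any fixed $p$. Take $p$ large and use $\Lambda\ge\lambda\gtrsim1/T$. ∎

### A.2 The peak inequality

We prove (2). The bound for global maximizers then follows by taking $A=\tau^\alpha$, and sharpness is shown in Section A.4.

For $\nu>4$, (2) follows from the case $\nu=4$, so assume $\nu\le4$. We may also assume that $\tau$ is a power of two, by rounding it down and multiplying $A$ by a constant. In this section $b$ and $t$ denote scales in $\{1,\frac12,\frac14,\dots\}$.

The plan is to surround each $y\in\mathcal Y$ by a box, show that the boxes have bounded overlap, and charge each term of (2) to the Sobolev energy in its box.

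**Local energy.** Write $f=\sum_bf^{(b)}$, where $f^{(1)}$ contains the frequencies $|\omega|\le1$ and, for $b<1$, $f^{(b)}$ contains those with $1/(2b)<|\omega|\le1/b$. The series converges in $C^2$. For a dyadic cube $Q\subset D$ of side $b=b_Q$, let

$$
e_Q=\max_{j\in\{2,4\}}b^{2j-2\nu}\sup_Q|\nabla^jf^{(b)}|^2 .
$$

By (5), Cauchy–Schwarz and Parseval's identity, $\sum_Qe_Q\lesssim\sum_bb^{-2s}\|f^{(b)}\|_{L^2}^2\lesssim1$. For a point $y$, define

$$
\eta_t=\mathbf 1\{t=1\}+\sum_{Q:\ b_Q\le t,\ \operatorname{dist}(y,Q)\le2t}(b_Q/t)^{\nu-2}e_Q,\qquad
\rho(t)^2=\sum_{b\ge t}b^{\nu-4}\eta_b^{1/2}.
$$

Then $\eta_t\lesssim1$ and $\rho\ge1$.

On $B(y,2t)$ we have $|\nabla^2f^{(b)}|\le t^{\nu-2}(b/t)^{(\nu-2)/2}\eta_t^{1/2}$ for $b\le t$, and $|\nabla^4f^{(b)}|\le b^{\nu-4}\eta_b^{1/2}$ for $b>t$. Summing (8) over $b$ gives

$$
|\mathsf R_vf|+|\mathsf R'_vf|\lesssim t^4\rho(t)^2\qquad(|v|\le t). \tag{12}
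$$

For $y\in\mathcal Y$, let $H=-\nabla^2f(y)$ have orthonormal eigenvectors $\zeta_i$ and eigenvalues $\pm a_i^2$, with $0\le a_1\le\dots\le a_d\lesssim1$.

**Lemma 3.** *Let $y$ and $y+v$ represent distinct points of $\mathcal Y$, with $t/2<|v|\le t\le1$. For a constant $C_1$ and all $i$,*

$$
a_i|\zeta_i\cdot v|\le C_1|v|\big(\sqrt A+t\rho(t)\big).
$$

*Proof.* Note that $t\ge\tau$. Put $G=f(y)-f$ and $X=A+t^2\rho(t)^2$. Condition (1) at $y$ gives $G\ge-5At^2$ on $B(y,2t)$. Condition (1) at $y+v$ gives $G(y+v)\le2At^2$.

In (7), the only positive coefficients are at $y$ and $y+v$. With (12) this gives $v^\top Hv\le Ct^2X$. Applying (6) and (12) to all vectors of length $t$ gives $H\succeq-CXI$. Together these yield $v^\top|H|v\lesssim|v|^2X$, which implies the claim. ∎

**Boxes.** Let $C_2=8\sqrt d\,C_1$. Call an index $i$ *flat* if $a_i\le C_2\sqrt A$, and then set $w_i=\tau$. Otherwise call it *steep*, and let $w_i$ be the smallest scale $t\in[\tau,1]$ with $a_i\le C_2t\rho(t)$, or $w_i=1$ if there is none. Then $w_1\le\dots\le w_d$, and

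$$
a_i\lesssim w_i\rho(w_i)\quad\text{for steep }i. \tag{13}
$$

By compactness of the orthogonal group, $\mathcal Y$ splits into a bounded number of classes, each with an orthonormal frame $(\bar\zeta_i)$ such that $|\zeta_i-\bar\zeta_i|\le1/(4\sqrt d)$ at all its points. It suffices to treat one class. Define

$$
R_y=y+\{v:\ |v\cdot\bar\zeta_i|<w_i/(4\sqrt d)\text{ for all }i\}.
$$

Each box lies in a ball of radius $1/4$, so it embeds in $D$.

**Lemma 4.** *The boxes of one class are pairwise disjoint in $D$.*

*Proof.* Let $y'\ne y$, let $v$ be any lift of $y'-y$, and choose $i$ with $|v\cdot\bar\zeta_i|\ge|v|/\sqrt d$. Then $|v\cdot\zeta_i|\ge3|v|/(4\sqrt d)$.

Suppose $|v|<w_i/2$. Since $|v|\ge\tau$, the index $i$ is steep, and the scale $t$ of Lemma 3 lies in $[\tau,w_i)$. Hence $a_i>C_2\max(\sqrt A,t\rho(t))$. Lemma 3 then gives $|v\cdot\zeta_i|\le|v|/(4\sqrt d)$, a contradiction.

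Thus $|v|\ge w_i(y)/2$, and by symmetry $|v|\ge w_i(y')/2$. It follows that $|v\cdot\bar\zeta_i|\ge(w_i(y)+w_i(y'))/(4\sqrt d)$, which separates the boxes. ∎

Next define the energy density

$$
\Phi(x)=1+\sum_tt^{-d}\sum_{Q:\ b_Q\le t}(b_Q/t)^{\nu-2}e_Q\,\mathbf 1\{\operatorname{dist}(x,Q)\le3t\}
$$

and put $V_y=\int_{R_y}\Phi$. Since $\nu>2$, we have $\int_D\Phi\lesssim1$. Lemma 4 gives $\sum_yV_y\lesssim1$, so the following lemma completes the proof of (2).

**Lemma 5.** *For each $y$, $\ \tau^d\det(I+|H|/A)^{1/2}\lesssim V_y$.*

*Proof.* Put $U=V_y/\prod_jw_j\gtrsim1$. On $B(y,t)$ we have $\Phi\ge t^{-d}\eta_t$, and $R_y\cap B(y,t)$ has volume $\gtrsim\prod_j\min(w_j,t)$. Therefore

$$
\eta_t\lesssim U\prod_{j=1}^d\max(w_j,t). \tag{14}
$$

Let there be $n$ flat and $m=d-n$ steep indices. If $m=0$, the claim follows from $V_y\gtrsim\tau^d$. Otherwise set $P=\prod_{i=1}^m\rho(w_{n+i})$. Expanding the product and sorting the scales gives

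$$
P^2\le m!\sum_{\substack{t_1\le\dots\le t_m\\ t_i\ge w_{n+i}}}\ \prod_{i=1}^m\big(t_i^{2\nu-8}\eta_{t_i}\big)^{1/2}.
$$

For $i\le4$, use (14) in the form $\eta_{t_i}\lesssim Ut_i^{n+i}\prod_{j>i}t_j$. For $i>4$, use $\eta_{t_i}\lesssim1$. Then

$$
\prod_it_i^{2\nu-8}\eta_{t_i}\lesssim U^4\prod_it_i^{p_i},\qquad
p_i=\begin{cases}2\nu-9+n+2i,&i\le4,\\ 2\nu-4>0,&i>4.\end{cases}
$$

The negative exponents form an initial segment $i\le k$, with $k\le m$. If $k\ge1$, then

$$
-\frac14\sum_{i\le k}p_i=\frac{k}{k+n}\cdot\frac{(k+n)(8-2\nu-k-n)}4\le\frac md\,g .
$$

If no $p_i$ is zero, summing the geometric series over $t_i\in[\tau,1]$ gives

$$
P\lesssim U\tau^{-gm/d}. \tag{15}
$$

A zero exponent requires $2\nu+n+2i=9$, and costs at most a factor $\log(e/\tau)$ in $P^2$. There are four possibilities for $(\nu,n,i)$.

- For $(3,1,1)$ and $(\frac52,2,1)$, no exponent is negative and $g>0$. The logarithm is absorbed in (15).
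- For $(\frac52,0,2)$, keep the factor $\max(w_2,t_1)$ from (14) in the bound for $\eta_{t_1}$, instead of replacing it by $t_2$. This gains a factor $\max(w_2,t_1)/t_2$. The sum over $t_2\ge\max(w_2,t_1)$ is then bounded, and (15) holds.
- For $(\frac72,0,1)$, we have $m=d$ and $P\lesssim U\log^{1/2}(e/\tau)$.

In every case $P\lesssim U(\Psi(\tau)/\tau^2)^{m/2}$. By (13), and because $w_j=\tau$ for flat indices,

$$
\tau^d\det(I+|H|/A)^{1/2}\lesssim\tau^{m}A^{-m/2}P\prod_{j=1}^dw_j\lesssim\Big(\frac{\Psi(\tau)}A\Big)^{m/2}V_y\le V_y .\qquad∎
$$

### A.3 Upper bounds

**The oracle and part (d).** By (6) and $F\ge0$, we have $F(x+v)\le2F(x)+C|v|^2$. Among at least $T/2$ independent $N(0,\sigma^2I)$ vectors, the smallest squared norm has mean $\lesssim\sigma^2T^{-2/d}$. Sampling from $N(x^*,\sigma^2I)$ therefore proves the upper bound in (a).

For (d), run the first stage with the bandwidth of Lemma 1 for $\ell=\log T$. Then sample from $N(\hat x,\sigma^2I)$, where $\hat x$ maximizes $\hat f$. Lemma 1 gives $\mathbb EF(\hat x)\le2\,\mathbb E\sup|u|\lesssim(\log T/T)^{\nu/(2\nu+d)}$, and (d) follows.

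For (b), note that $\Lambda\lesssim\lambda+\Psi(\sigma)$, because $\Psi(h)\lesssim\lambda$ when $\nu\le4$. By Lemma 2, it remains to verify (11). From now on $H=\nabla^2F(x^*)\succeq0$.

**Lemma 6.** *For $2<\nu\le4$, Algorithm 1 satisfies (11).*

*Proof.* By (9), $K_{\hat f}$ and $K_f$ differ at $y$ by at most $CN(y)$, and both are at least 1. By Weyl's inequality, the ordered eigenvalues of the two Hessians differ by at most $N(y)\Lambda$. Hence

$$
N(y)^{-3d/2}\lesssim W_{\hat f}(y)/W_f(y)\lesssim N(y)^{3d/2}. \tag{16}
$$

In each cube choose a deterministic $y_Q$ with $W_f(y_Q)\ge\frac12\sup_QW_f$. These points split into a bounded number of $\tau$-separated families. For $K=1,2,4,\dots$, the points with $K\le K_f(y_Q)<2K$ satisfy (1) with $A=2K\Lambda$. Theorem 3.3 gives

$$
\sum_Q\tau^dW_f(y_Q)\lesssim\sum_KK^{-d}K^{d/2}\lesssim1 .
$$

By (16) and Minkowski's inequality, $Z=\sum_Q\tau^d\sup_QW_{\hat f}$ satisfies $\|Z\|_p\lesssim1$ for all $p$. Since $K_f(x^*)=1$, the cube containing $x^*$ is selected with probability at least

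$$
c\,\tau^d\det(I+H/\Lambda)^{1/2}\big/\big(ZN(x^*)^{3d/2}\big).
$$

For $r\le r_0$, let $E=\{v:v^\top(H+\Lambda I)v\le\Lambda r^2\}$. It has volume $\asymp r^d\det(I+H/\Lambda)^{-1/2}$ and lies in the ball of radius $r\lesssim\tau$. Given that cube, the sampling density on $x^*+E$ is $\gtrsim\tau^{-d}$. Thus

$$
\Pr(x\in x^*+E)\gtrsim r^d\big/\big(ZN(x^*)^{3d/2}\big).
$$

Finally, apply (8) to each Fourier mode and use Cauchy–Schwarz. For $|v|\le r_0$,

$$
|\mathsf R_vf|\lesssim\sum_\omega|f_\omega|\min\big(|\omega|^2|v|^2,|\omega|^4|v|^4\big)\lesssim|v|^\nu\log^{1/2}\frac2{|v|}\lesssim|v|^2\,r_0^{\frac{(\nu-2)(\nu+d)}{2\nu+d}}\lesssim\lambda|v|^2 .
$$

By (6) and $F\ge0$, we get $F\lesssim\Lambda r^2$ on $x^*+E$. Take $\Xi=C(1+Z)N(x^*)^{3d/2}$. ∎

**Lemma 7.** *For $\nu>4$, Algorithm 1 satisfies (11).*

*Proof.* By (10), there is a level $A=2^j\Lambda$ with $2^j\asymp N(x^*)$ such that

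$$
|u(x^*+v)-u(x^*)-\nabla u(x^*)\cdot v|\le\tfrac A2|v|^2\quad\text{for all }v.
$$

This level is selected with probability $\gtrsim1/N(x^*)$. It suffices to show that, at this level, $\Pr(F(x)\le CAr^2)\gtrsim r^d$ for $r\le1$. If $A\ge1$, the sampling density is bounded below and this is immediate. Assume $A<1$.

Fourth derivatives are now bounded. So (6)–(8) and $F\ge0$ give, for all $v$,

$$
F(x^*+v)\lesssim v^\top Hv+|v|^4,\qquad v^\top Hv\lesssim F(x^*+v)+|v|^4. \tag{17}
$$

Write $z=x^*-\nabla u(x^*)/(2A)+w$. By periodicity we may take $w$ uniform on $[-\frac12,\frac12)^d$. Write the selected mean as $x^*+v$, and put $F_v=F(x^*+v)$. Comparing the penalized objective at $x^*+v$ and at $x^*$ gives

$$
F_v+\tfrac A2|v|^2\le2A\,v\cdot w. \tag{18}
$$

Let $\bar r=\max(r,\sqrt A)$ and $M=H+\bar r^2I$. For a small constant $c$, the event $|M^{-1/2}w|\le c$ has probability $\gtrsim\sqrt{\det M}$. On this event, (17) bounds the right side of (18) by $\frac A4(\sqrt{F_v}+|v|^2+\bar r|v|)$. Young's inequality then gives

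$$
F_v\lesssim A\bar r^2,\qquad|v|\lesssim\bar r .
$$

The ellipsoid $E=\{\xi:\xi^\top M\xi\le Ar^2\}$ has volume $\asymp A^{d/2}r^d/\sqrt{\det M}$ and lies in the ball of radius $\min(r,\sqrt A)$. We find a translate of $E$ within distance $C\sqrt A$ of the mean on which $F\lesssim Ar^2$.

If $r\le\sqrt A$, then $|v|\lesssim\sqrt A$, and $x^*+E$ works by (17).

If $r>\sqrt A$, then (17) gives $F(x^*-v)\lesssim F_v+|v|^4\lesssim r^4$. Applying (6) at $x^*-v$ with increments of length $r$ gives $\nabla^2F(x^*-v)\succeq-Cr^2I$. By Taylor's theorem,

$$
\nabla^2F(x^*+v)+\nabla^2F(x^*-v)=2H+O(r^2),
$$

so $\nabla^2F(x^*+v)\preceq CM$. Applying (6) at $x^*+v$ gives, for $\xi\in E$,

$$
F(x^*+v+\xi)\le2F_v+C\xi^\top M\xi+C|\xi|^4\lesssim Ar^2 .
$$

So $x^*+v+E$ works.

In both cases the Gaussian density on the translate is $\gtrsim A^{-d/2}$, so the translate is hit with probability $\gtrsim r^d/\sqrt{\det M}$. Multiplying by the probability of the event for $w$ proves the claim, with $\Xi=CN(x^*)$. ∎

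### A.4 Lower bounds

Fix a smooth radial $\varphi$ with $0\le\varphi\le1$, equal to 1 for $|x|\le\frac14$ and supported in $|x|<\frac12$. By scaling and interpolation between integer orders, $\|\varphi(\cdot/b)\|\lesssim b^{-\nu}$ for $b\le1$. The same holds for any fixed smooth function with this support. Throughout, $c_0>0$ is a small constant.

**The oracle.** Take $f=-c_0\sum_i\sin^2(\pi x_i)$. The set $\{F\le\varepsilon\}$ has volume $\lesssim\varepsilon^{d/2}$, and all sampling densities are $\lesssim\sigma^{-d}$ by (4). Hence $\Pr(S_T\le\varepsilon)\lesssim T\sigma^{-d}\varepsilon^{d/2}$ for every algorithm. Taking $\varepsilon=c\sigma^2T^{-2/d}$ completes (a). It also gives $\mathcal R\ge\mathcal R^\circ\gtrsim\sigma^2T^{-2/d}$, so the next lemma completes (b).

**Lemma 8.** *$\mathcal R\gtrsim\lambda T^{-2/d}$.*

*Proof.* Let $b=c_1h$ and $r=c_2T^{-1/d}\le b$, with small constants chosen below. Put $\delta=c_0b^\nu$, $\psi(x)=(1-|x|^2)\varphi(x)$ and $J=\max(1,\lfloor\sigma/b\rfloor)$. Since $2J\ge\max(2,\sigma/h)$, we have $\log(2J)\gtrsim L$, uniformly in $c_1\le1$.

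For a shift $z\in D$, let $z_j=z+(jb,0,\dots,0)$ and $f_j=\delta\psi((\cdot-z_j)/b)\in\mathcal F$, for $j=1,\dots,J$. These functions have disjoint supports. Under $f_j$, every point outside $B(z_j,r)$ has regret at least $\delta r^2/b^2\asymp\lambda T^{-2/d}$.

Fix an algorithm, write $\pi_t=\pi(\theta_t)$, and let

$$
X_t=b^{-d}\max_j\pi_t(B(z_j,b))+r^{-d}\max_j\pi_t(B(z_j,r)).
$$

Since $|z_j-z_1|\le\sigma$, (4) shows that for any fixed $\theta_t$ the average of $X_t$ over uniform $z$ is at most a constant $C_3$. The law $P_0$ of the experiment under $f=0$ does not depend on $z$. With $C_4=48C_3$, Markov's inequality lets us fix $z$ so that the event $\mathcal E=\{\sum_tX_t>C_4T\}$ has $P_0(\mathcal E)\le1/48$.

Let $\tilde P_j$ be the law of the experiment in which the objective is $f_j$ until $B(z_j,b)$ has been sampled $n_0=\lceil8C_4Tb^d\rceil$ times, and is zero afterwards. Let $\mathcal L_j=d\tilde P_j/dP_0$. The Gaussian likelihood formula gives $\mathbb E_0\mathcal L_j^2\le\exp(n_0\delta^2)$. Since the supports are disjoint, it also gives $\mathbb E_0\mathcal L_i\mathcal L_j=1$ for $i\ne j$.

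We have $n_0\delta^2\lesssim c_1^{2\nu}L$, so $n_0\delta^2\le\log(2J)$ for small $c_1$. The average likelihood ratio then has second moment at most 3. By Cauchy–Schwarz,

$$
\frac1J\sum_j\tilde P_j(\mathcal E)\le\sqrt{3/48}=\frac14 .
$$

Stop just before drawing the first sample for which the running sum of $X_t$ exceeds $C_4T$. Under $\tilde P_j$, the expected numbers of samples in $B(z_j,b)$ and $B(z_j,r)$ before stopping are at most $C_4Tb^d$ and $C_4Tr^d$. The first number exceeds $n_0$ with probability at most $1/8$. For small $c_2$, the second is nonzero with probability at most $1/8$.

Hence for some $j$, with $\tilde P_j$-probability at least $1/2$, the full run visits $B(z_j,b)$ at most $n_0$ times and misses $B(z_j,r)$. On this event $\tilde P_j$ agrees with the law under $f_j$, which proves the lemma. ∎

**Ridges.** Suppose $g>0$, and let $k\ge1$ attain the maximum defining $g$. Write $x=(x',x'')$, with $x'$ the first $k$ coordinates and $x''\in[-\frac12,\frac12)^{d-k}$. For $w$ the reciprocal of a positive integer, define

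$$
f_0(x)=-c_0\Big[\sum_{i>k}\sin^2(\pi x_i)+w^{\nu+k/2}\varphi(x''/w)\sum_{i\le k}\sin^2(\pi x_i/w)\Big],
$$

where the factor $\varphi$ is 1 if $k=d$.

The second term is supported on a set of volume $\lesssim w^{d-k}$, so its derivatives of order $j$ have $L^2$ norm $\lesssim w^{s-j}$. By interpolation, $\|f_0\|\le\frac12$ for small $c_0$. With $\kappa=w^{\nu+k/2-2}\le1$,

$$
-f_0(x)\gtrsim|x''|^2+\kappa\operatorname{dist}(x',w\mathbb Z^k)^2. \tag{19}
$$

This is direct when $|x''|\le w/4$. Otherwise the first term on the right dominates the second, up to a constant.

The maximizers of $f_0$ form the set $\mathcal Z=(w\mathbb Z^k/\mathbb Z^k)\times\{0\}$ of $w^{-k}$ points, and

$$
\sum_{z\in\mathcal Z}\det(-\nabla^2f_0(z))^{1/2}\asymp w^{-k}\kappa^{k/2}=w^{-g}. \tag{20}
$$

This proves sharpness in Theorem 3.3 when $g>0$. When $g=0$, the single peak used for the oracle suffices.

Put $h_0=T^{-1/(2\nu+d)}$. If $g=0$ or $\sigma^\alpha<h_0^{\nu-2}$, then part (c) follows from (b). The final lemma handles the remaining case.

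**Lemma 9.** *If $g>0$, $d\le d_\nu$ and $\sigma^\alpha\ge h_0^{\nu-2}$, then $\mathcal R\gtrsim\sigma^\alpha T^{-2/d}$.*

*Proof.* We first show that

$$
\sigma^\alpha T^{-2/d}\le\big(\sigma^{d-k}/T\big)^{\nu/(2\nu+d)}\le\sigma^\nu. \tag{21}
$$

We have $h_0\le\sigma^{\alpha/(\nu-2)}\le\sigma$, which gives the second inequality. For the first, $d\le d_\nu$ means $4\nu/d-(\nu-2)\ge0$, so

$$
\sigma^\alpha T^{-2/d}h_0^{-\nu}=\sigma^\alpha h_0^{4\nu/d-(\nu-2)}\le\sigma^{4\nu\alpha/(d(\nu-2))}.
$$

It thus suffices that $4\alpha(2\nu+d)\ge d(d-k)(\nu-2)$. Since $g\le k$, we have $\alpha\ge2(d-k)/d$. The condition $d\le d_\nu$ gives $8(2\nu+d)\ge4\nu d\ge d^2(\nu-2)$. Together these prove (21).

Now take $w=1/\lceil1/\sigma\rceil\in[\sigma/2,\sigma]$, $\varepsilon=c\sigma^\alpha T^{-2/d}$ and $b=(C\varepsilon)^{1/\nu}$. For $z\in\mathcal Z$, let

$$
f_z=f_0+2\varepsilon\,\varphi((\cdot-z)/b).
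$$

Choose $C$ large and then $c$ small. Then $b\le w$ by (21), $f_z\in\mathcal F$, and $\max f_z=2\varepsilon$. The points of regret less than $\varepsilon$ form a set $G_z\subset B(z,w/2)\cap\{f_0>-\varepsilon\}$. By (19), its volume is $\lesssim\varepsilon^{d/2}\kappa^{-k/2}$.

The open balls $B(z,w/2)$ are disjoint and have diameter at most $\sigma$. By (4), every allowed $\theta$ therefore satisfies

$$
\frac1{|\mathcal Z|}\sum_{z\in\mathcal Z}\ \sup_{B(z,w/2)}\pi(\cdot\mid\theta)\lesssim w^{k-d}.
$$

Fix an algorithm, and let $P_0$ and $P_z$ be its laws under $f_0$ and $f_z$. Using (20),

$$
\frac1{|\mathcal Z|}\sum_zP_0(\text{some }x_t\in G_z)\lesssim Tw^{k-d}\kappa^{-k/2}\varepsilon^{d/2}=Tw^{g-d}\varepsilon^{d/2}\lesssim c^{d/2}.
$$

By the chain rule for relative entropy and (21),

$$
\frac1{|\mathcal Z|}\sum_z\mathrm{KL}(P_0\|P_z)\lesssim Tw^{k-d}b^d\varepsilon^2\lesssim T\sigma^{k-d}\varepsilon^{(2\nu+d)/\nu}\lesssim c^{(2\nu+d)/\nu}.
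$$

For small $c$, the first average is at most $1/4$ and the second is at most $1/8$. By Pinsker's and Jensen's inequalities, the average total variation distance between $P_0$ and $P_z$ is at most $1/4$. Hence some $z$ has $P_z(\text{some }x_t\in G_z)\le1/2$. The expected simple regret on $f_z$ is then at least $\varepsilon/2$. ∎
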